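# A Short Regret Proof for Piecewise-stationary Bandits with Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Mannor (2009) state an $O(k\log T)$ regret bound for their windowed mean-shift detection (WMD) algorithm, where $k$ counts the stationary segments up to time $T$. We show that the theorem is false as printed. We then prove the same inequality, with the same constants, after two corrections: the windows are longer by a constant factor, and the change-points are at least three windows apart. Neither correction can be omitted. The proof consists of one application of Hoeffding's inequality and a deterministic induction. For unrestricted change-points, where WMD can have nearly linear regret, an equally short argument gives the logarithmic bound for a different rule.

## 1. Introduction

An agent who sees only the arm it plays must give up reward to learn that another arm has improved. An agent who may also query a few arms per step can watch for such changes without giving up any. How much analysis does it take to turn this advantage into logarithmic regret?

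The WMD algorithm of Yu and Mannor (2009) runs an ordinary bandit algorithm and restarts it when two window averages of the queried rewards disagree. Their analysis estimates the expected number of false alarms and the expected detection delay. We need neither quantity. On a single event of high probability, the bandit algorithm is restarted once, promptly, after each change.

Their Theorem 4.1 cannot be proved verbatim, for the following reason.

**Example 1.1** (A brief spike)**.** A neglected arm pays $0$ for a long time, pays $1$ for a few steps, and then settles at $0.1$, which makes it the best arm. Both jumps are large, as the theorem demands. The window averages nevertheless barely move, so the agent never restarts and goes on neglecting the arm.

We therefore prove two statements. Theorem 4.1 keeps the algorithm, its threshold, its arbitrary sub-algorithm and the exact bound. It lengthens the windows and requires separated change-points. Theorem 4.2 allows arbitrary change-points. It uses another algorithm and replaces the constant of the sub-algorithm by $32$.

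Section 2 fixes the model and Section 3 reviews earlier analyses. Section 4 proves the two theorems, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Setting

There are $n\ge2$ arms $A_1,\dots,A_n$, which we identify with their indices, and a known horizon $T\ge3$. Logarithms are natural.

### 2.1. Reward Process

The reward vectors $b_1,\dots,b_T\in[0,1]^n$ are independent, with means $\beta_t$. Their distribution is constant on each *segment* $\{\nu_j,\dots,\nu_{j+1}-1\}$, where the instants $1=\nu_1<\dots<\nu_k<\nu_{k+1}=T+1$ are fixed and unknown. We count $\nu_1$ as a change-point, so that $k=1$ is the stationary case, as in Assumption 4.1 of Yu and Mannor.

The *gap* of a segment is the difference between its two largest means. We write $\Delta>0$ for the smallest gap over the segments.

### 2.2. Decision-maker

**Assumption 2.1** (Partial observation)**.** At step $t$, the agent selects an arm $a_t$ and a set $S_t$ of $\ell$ arms, where $1\le\ell\le n$. Both are functions of its earlier observations. Before the next step it observes its reward $b_t(a_t)$ and the queried values $b_t(i)$, $i\in S_t$.

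### 2.3. Notion of Regret

The *loss* at step $t$ is $g_t=\max_i\beta_t(i)-\beta_t(a_t)\in[0,1]$. Since $a_t$ is independent of $b_t$, the expected regret is
$$R_T=\sum_{t=1}^T\max_i\beta_t(i)-\sum_{t=1}^T\mathbb E[b_t(a_t)]=\mathbb E\sum_{t=1}^T g_t. \tag{1}$$

## 3. Related Works

### 3.1. Bandits with Change Detection

We know of no proof or correction of the WMD bound beyond the original paper. The closest analyses concern restarting algorithms without side observations. Cao et al. (2019) combine a two-window test with UCB. Their proof joins four lemmas (stationary regret, false alarms, successful detection and conditional delay) by a renewal argument. Besson et al. (2022) use a likelihood-ratio test instead. Huang et al. (2025) and Gerogiannis et al. (2026) treat general bandit algorithms, given separate false-alarm and delay guarantees for the detector.

These works assume separated change-points. We take from them that hypothesis and the standard device of charging regret $T$ to a rare bad event. Our simplification is to define this event from the rewards alone, which is possible because the queries follow a fixed schedule. One estimate then covers both false alarms and detection, and no probability has to be conditioned on the success of earlier detections.

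### 3.2. Expert Problem

With full information ($\ell=n$), Luo and Schapire (2015) obtain regret of order $k\log(nT)/\Delta$ for arbitrary change-points; see also Zheng et al. (2019). The rate in Theorem 4.2 is therefore not new. Their argument combines a potential function, a reduction to sleeping experts and a self-bounding inequality. Ours uses a union bound and applies to a deterministic agent.

### 3.3. Adaptive Windows

The rule in Section 4.3 adapts the filtering on expanding windows that Seznec et al. (2019) introduced for rotting bandits. The underlying principle goes back to Lepskii (1991). It is applied to drifting distributions by Mazzetto and Upfal (2023) and by Huang and Wang (2023), among others.

## 4. Multi-armed Bandits with Queries

The next two assumptions are those of Yu and Mannor.

**Assumption 4.1** (Sub-algorithm)**.** The bandit algorithm $\mathcal A$ sees only the rewards of the arms it plays. On every i.i.d. reward sequence with gap $\delta>0$, its expected regret over $T$ steps is at most $Cn\log(T)/\delta$.

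**Assumption 4.2** (Size of changes)**.** For a known $\epsilon\in(0,1/2]$, we have $\|\beta_{\nu_{j+1}}-\beta_{\nu_j}\|_\infty>2\epsilon$ for all $j<k$.

The condition $\epsilon\le1/2$ is automatic when $k\ge2$.

The only outside result used in this section is the inequality of Hoeffding (1963). If $Z$ is a sum of independent variables with values in intervals of lengths $d_1,d_2,\dots$, then for $x>0$,
$$P(Z-\mathbb EZ>x)\le\exp\Big(-2x^2\Big/\sum\nolimits_p d_p^2\Big).$$

### 4.1. The WMD Algorithm

Window $m$ consists of the steps $(m-1)\tau+1,\dots,m\tau$. We write $\widehat b_m(i)$ for the average of the queried rewards of arm $i$ in that window.

> **Input:** window length $\tau$ and threshold $\epsilon$. Start $\mathcal A$ and set the *reference* $r:=1$. At each step:
>
> 1. **(Test.)** If this step begins a window $m\ge r+2$, compare $\widehat b_{m-1}$ with $\widehat b_r$. If $\|\widehat b_{m-1}-\widehat b_r\|_\infty>\epsilon$, the test *fires*: start $\mathcal A$ afresh and set $r:=m$.
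> 2. **(Play.)** Play the arm proposed by $\mathcal A$.
> 3. **(Query.)** Query the $\ell$ arms least queried in the current window, breaking ties by index.

*Figure 1.* The WMD algorithm. The original listing prints $\widehat b_m$ in the test. That average is not yet available, so we read it as the latest completed one.

The query schedule does not depend on the rewards. Within a window the query counts differ by at most one, so each arm receives $\lfloor\tau\ell/n\rfloor$ or $\lceil\tau\ell/n\rceil$ queries.

### 4.2. WMD Regret

**Theorem 4.1** (WMD regret, corrected)**.** *Let Assumptions 2.1, 4.1 and 4.2 hold. Run WMD with threshold $\epsilon$ and window length $\tau=\lceil\gamma n/\ell\rceil$, where $\gamma=\lceil3\log(T)/\epsilon^2\rceil$. If $\nu_{j+1}-\nu_j\ge3\tau$ for all $j<k$, then*
$$R_T\le\frac{7}{\epsilon^2}\frac{kn}{\ell}\log(T)+\frac C\Delta kn\log(T)+\frac{6C}{\Delta}n^2. \tag{2}$$

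*Remark 1.* Yu and Mannor assert (2) for the window length $\tau_0=\lfloor n/\ell\rfloor\lfloor\log(T)/(2\epsilon^2)\rfloor$ and without any separation. In both versions the agent knows neither $k$ nor $\Delta$.

*Remark 2.* The bound (2) exceeds the trivial bound $T$ unless the average segment is longer than $7n\log(T)/(\ell\epsilon^2)$. The separation $3\tau$ is at most $3/2$ times this length.

*Proof of Theorem 4.1.*

**Step 1 (One event).** Call a window *pure* if it lies inside one segment. Let $G$ be the event that
$$\big\|(\widehat b_u-\widehat b_v)-\mathbb E(\widehat b_u-\widehat b_v)\big\|_\infty\le\epsilon\quad\text{for all pure windows }u<v.$$
Each coordinate of $\widehat b_u-\widehat b_v$ is the difference of two independent averages, each of at least $\gamma$ independent rewards. Hoeffding's inequality thus applies with $\sum d_p^2\le2/\gamma$. There are $n$ coordinates and at most $T^2/(2\tau^2)$ pairs, so
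$$P(G^c)\le n\cdot\frac{T^2}{2\tau^2}\cdot2e^{-\gamma\epsilon^2}\le\frac{n}{T\tau^2}. \tag{3}$$
On $G$, a test between pure windows of the same segment never fires. By Assumption 4.2, a test between pure windows of consecutive segments always fires.

**Step 2 (One start per segment).** We claim that, on $G$, algorithm $\mathcal A$ is started exactly once in each segment, within its first $2\tau$ steps. The only exception is that a last segment shorter than $2\tau$ may contain no start.

After a start, every further test made during the same segment compares two pure windows of that segment. Hence there is no second start.

The first segment has a start at step $1$. Suppose that segment $j<k$ has a start within its first $2\tau$ steps. Since the segment has length at least $3\tau$, the window beginning at that start is pure, and it is still the reference when the segment ends. Let $m$ be the first window to begin in segment $j+1$. If $\mathcal A$ is not restarted at the beginning of window $m$, then the next test compares the pure window $m$ with the old reference, and fires. Unless the horizon ends first, there is therefore a start no later than step $m\tau+1<\nu_{j+1}+2\tau$. The claim follows by induction.

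**Step 3 (Summing).** Let $\sigma_j$ be the first step of segment $j$ at which $\mathcal A$ is started. Let $Y_j\ge0$ be the total loss that this copy of $\mathcal A$ would incur if it ran undisturbed to the end of the segment, with $Y_j=0$ if there is no start. The event $\{\sigma_j=s\}$ depends only on $b_1,\dots,b_{s-1}$, so the copy faces fresh i.i.d. rewards for at most $T$ steps. Since losses are nonnegative, Assumption 4.1 gives $\mathbb EY_j\le Cn\log(T)/\Delta$.

By Step 2, every outcome satisfies
$$\sum_{t=1}^Tg_t\le2k\tau+\sum_{j=1}^kY_j+T\,\mathbf 1_{G^c}.$$
Taking expectations and using (3), we obtain
$$R_T\le2k\tau+\frac C\Delta kn\log(T)+\frac n{\tau^2}. \tag{4}$$

It remains to compare (4) with (2). Since $\log(T)/\epsilon^2\ge4$,
$$2\tau\le\frac{2n}{\ell}\Big(\frac{3\log T}{\epsilon^2}+2\Big)\le\frac{7n\log T}{\ell\epsilon^2}.$$
For the last term, consider the instance in which one arm, other than the first choice of $\mathcal A$, always pays $1$ and the rest pay $0$. Assumption 4.1 then gives $1\le Cn\log T$. Hence $n/\tau^2\le n/\log T\le Cn^2\le6Cn^2/\Delta$. $\square$

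### 4.3. Arbitrary Change-points

The following rule needs no separation and uses only the queries. Divide time into *rounds* of $L=\lceil n/\ell\rceil$ steps. In each round, query every arm according to a fixed schedule and keep its first observation.

At the beginning of a round, let $\bar x_q\in[0,1]^n$ be the average of these observations over the last $q$ rounds, for each $q$ up to the number of completed rounds. Say that arm $i$ *passes at depth $q$* if
$$\bar x_q(i)\ge\max_{i'}\bar x_q(i')-c_q,\qquad c_q=2\sqrt{\log(T)/q}.$$
Throughout the round, play an arm whose smallest failing depth is largest. This depth is $\infty$ for an arm that never fails, and ties are broken by index.

**Theorem 4.2** (No separation)**.** *For all change-points and all reward distributions, this rule satisfies*
$$R_T\le k\Big\lceil\frac n\ell\Big\rceil\Big(2+\frac{32\log T}{\Delta}\Big)+n. \tag{5}$$
*In particular, it satisfies (2) for every $C\ge32$ and every $\epsilon\in(0,1/2]$, whether or not Assumption 4.2 holds.*

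*Proof.* Fix a step $t$, and let $i^*$ be the best arm at that step. Let $s$ be the number of rounds that lie inside the current segment and were completed before step $t$. Suppose that $s\ge1$. For each arm $i$ and each $q\le s$, the inequality
$$\bar x_q(i)-\bar x_q(i^*)\le\beta_t(i)-\beta_t(i^*)+c_q \tag{6}$$
fails with probability at most $e^{-qc_q^2/2}=T^{-2}$, by Hoeffding's inequality. With probability at least $1-n/T$, all these inequalities hold.

When they do, $i^*$ passes at every depth up to $s$, and hence so does $a_t$. Passing at depth $s$ and (6) give
$$-c_s\le\bar x_s(a_t)-\bar x_s(i^*)\le-g_t+c_s.$$
Thus $g_t\le4\sqrt{\log(T)/s}$. A nonzero loss is at least $\Delta$, so $g_t=0$ once $s>H:=16\log(T)/\Delta^2$.

In each segment, at most $2L$ steps have $s=0$, and at most $L$ steps have any other given value of $s$. Therefore
$$R_T\le kL\Big(2+\sum_{1\le s\le H}4\sqrt{\frac{\log T}{s}}\Big)+T\cdot\frac nT\le kL\big(2+8\sqrt{H\log T}\big)+n,$$
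which is (5). Since $L\le\min(n,2n/\ell)$, the bound (2) follows term by term when $C\ge32$. $\square$

## 5. Counterexamples

Each proposition below refutes the printed theorem. In both, $T\to\infty$ while $n,\ell,k,\epsilon,\Delta$ and $C$ stay fixed, so the right side of (2) is $O(\log T)$.

One admissible sub-algorithm is UCB1, which begins by playing every arm once. Its regret is at most $\sum_i\big(8\log(T)/\delta_i+(1+\pi^2/3)\delta_i\big)$, where the sum is over the suboptimal arms and $\delta_i$ is the shortfall of the mean of arm $i$ (Auer et al., 2002, Theorem 1). It therefore satisfies Assumption 4.1 with $C=13$.

The first construction makes Example 1.1 precise. The idea of hiding a change in an arm that is not being played comes from the lower bound of Garivier and Moulines (2008).

**Proposition 5.1** (Separation is needed)**.** *Let $n=\ell=2$ and $\epsilon=0.4$. Take any $\mathcal A$ satisfying Assumption 4.1 and any window length with $4\le\tau=O(\log T)$. For large $T$, there is an instance satisfying Assumption 4.2 on which WMD has regret $\Omega(T/\log T)$. It has $k=3$, $\Delta=0.05$, and all segments of length at least $\lfloor\tau/4\rfloor$.*

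*Proof.* First let $A_1$ always pay $0.05$ and $A_2$ always pay $0$, and run $\mathcal A$ without restarts. By Assumption 4.1, it plays $A_2$ at most $800\,C\log T$ times. So there is a stretch of $\Omega(T/\log T)$ consecutive steps in which it plays only $A_1$.

Now alter $A_2$ from the midpoint of this stretch onward: it pays $1$ for $\lfloor\tau/4\rfloor$ steps and $0.1$ afterwards. The two jumps, $1$ and $0.9$, exceed $2\epsilon$. Every window average of $A_2$ lies in $[0,0.35]$, and those of $A_1$ are constant. Hence no test fires, whichever two windows are compared.

Up to the end of the stretch, $\mathcal A$ therefore sees the same rewards as before and makes the same choices. It loses at least $0.05$ at every step of the second half of the stretch. $\square$

**Proposition 5.2** (The printed window is too short)**.** *Let $n=3$, $\ell=2$, $\epsilon=0.49$ and $\tau=\tau_0$, and let $\mathcal A$ be UCB1. There is a stationary instance with $\Delta=1/2$ on which WMD has regret $\Omega(T^{0.03}/\log T)$.*

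*Proof.* Let $A_1$ pay Bernoulli$(1/2)$ rewards and let the other arms pay $0$. Since $\lfloor n/\ell\rfloor=1$, arm $A_1$ receives $h\le\lceil2\tau_0/3\rceil\le\log(T)/(3\epsilon^2)+1$ queries per window.

Whatever the reference average of $A_1$ is, either $0$ or $1$ lies at distance at least $1/2>\epsilon$ from it. Given the rewards that precede the tested window, a test thus fires with probability at least
$$2^{-h}\ge\tfrac12T^{-\log(2)/(3\epsilon^2)}\ge\tfrac12T^{-0.97}.$$
From the third window on, at least one of any two consecutive windows begins with a test. The expected number of restarts is therefore $\Omega(T^{0.03}/\log T)$. After each restart, except possibly the last, UCB1 plays $A_2$ and $A_3$ and loses $1$. $\square$

## 6. Discussions

The counterexamples correspond to two gaps in the argument of Yu and Mannor. Their Step 4 applies Assumption 4.2 to the reference window and a later window, although several changes may lie between the two. Their inequality (4) passes from $|\widehat b_m(i)-\widehat b_r(i)|>\epsilon$ and $|\widehat b_m(i)-\beta_m(i)|\le\epsilon$ to $|\widehat b_r(i)-\beta_m(i)|>2\epsilon$, which does not follow.

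By Proposition 5.1, the separation $3\tau$ in Theorem 4.1 cannot be lowered to $\lfloor\tau/4\rfloor$, so it is of the right order. Proposition 5.2 exploits the rounding in $\tau_0$, and we do not claim that our window length is the shortest possible.

Theorem 4.2 confirms the central claim of Yu and Mannor: side observations give regret $O(k\log T)$ for arbitrary change-points and unknown $k$. We have not determined whether some algorithm attains (2), without separation, for every admissible constant $C$ below $32$.
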